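# Nearly Tight Worst-Case Size Bounds for Linear Group Steiner Tree Formulations

Claude

*Autonomous unpublished manuscript*

The multicommodity flow formulation of the group Steiner tree problem with $m$ groups and edge set $E$ has $O(m|E|)$ inequalities. We ask how much of its LP bound a smaller linear formulation can keep, when the constraints may depend on the graph and the groups but not on the costs. For all large $m$, we give a graph with $\Theta(m^{21})$ edges on which every formulation with a finite integrality gap, however large, needs $\Omega(m|E|/\log^3 m)$ inequalities. If one group is a single node, the answer changes. For $g$ up to a small constant times $m$, $O(m|E|/g)$ inequalities then keep a $1/g$ fraction of the flow bound, and we show that $\Omega(m|E|/(g\log^2 m))$ are needed on a graph of the same order of size.

**Keywords:** Group Steiner tree, Extended Formulation, Integrality Gap, Aggregation.

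## 1. Introduction

An instance of the group Steiner tree problem (GSTP) consists of a connected undirected graph $G=(V,E)$, edge costs $c\ge0$, and disjoint nonempty node sets $V_1,\dots,V_m$, the groups. One seeks a cheapest tree that meets every group. We call the instance rooted if some group is a single node. In general, no node of the tree is known in advance.

Myung (2011) compared seven formulations of the GSTP. Five of them have the same linear programming (LP) bound, which dominates the bounds of the other two. The comparison also shows that constraints can be saved without weakening this bound. The smallest of the five is a flow formulation with one commodity per group and $O(m|E|)$ inequalities. The factor $m$ is the usual price of disaggregated flows, and the usual remedy is to merge commodities and accept a weaker bound (see Kazemi *et al*., 2021). This raises the question of what bound a smaller formulation of any kind can achieve.

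In this paper, we answer the question in the worst case, up to logarithmic factors, for linear formulations whose constraints do not depend on the costs.

* **Without a root, almost nothing can be saved.** On an explicit graph, every formulation with fewer than $\varepsilon_0m|E|/\log^3m$ inequalities has LP bound at most zero for some 0/1 cost vector whose optimum is one (Theorem 4).
* **With a root, merging commodities is nearly optimal.** Merging $g$ commodities at a time divides the size by about $g$ and loses at most a factor $g$ in the bound. On an explicit graph and for $1\le g\le\varepsilon_0m$, every formulation that loses at most this factor needs $\varepsilon_0m|E|/(g\log^2m)$ inequalities (Theorem 5).

Here $\varepsilon_0>0$ is an absolute constant and $m$ is sufficiently large. Both graphs have $\Theta(m^{21})$ edges. We have not optimized this exponent, and we prove no lower bound for graphs with, say, $m^2$ edges.

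The closest earlier result is the lower bound $\Omega(|V|^3/\log^7|V|)$ for exact formulations of the spanning tree polytope of a complete graph (arXiv:2612.14834). Pokutta (2026) treats symmetric formulations of that polytope. Spanning trees are a rooted case of the GSTP, for which $O(|E|)$ inequalities already give a finite gap. Halperin *et al*. (2007) bound the gap of the flow relaxation itself from below. Hajiaghayi and Yun (2026) show that subpolynomial gaps for the directed Steiner tree problem require superpolynomial formulations. Our bounds concern the polynomial range, and the first holds for arbitrarily large gaps. Asking only for a finite gap is essentially the monotone separation model of de Oliveira Oliveira and Pudlák (2019) and Hrubeš (2020); see Part (2026) for a recent account.

The proofs start from the factorization of slacks due to Yannakakis (1991), in the approximate form of Braun *et al*. (2015). Splitting slack functions into concentrated and spread parts, and testing them against a signed density, follows Chan *et al*. (2016) and Kothari *et al*. (2017). Such arguments incur additive errors that must be small compared with the LP bound, whereas our LP bound may be any positive number. We remove these errors by choosing all weights in the argument together, at a fixed point. This step draws on the rescaling of Forster (2002) and the reweighting of high-leverage rows of Cohen *et al*. (2015).

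## 2. Notation

Let $K=\{1,\dots,m\}$, where $m\ge2$. A *network* is a graph with groups but without costs. A *formulation* $Q$ for a network is a system of linear equations and inequalities in $x\in\mathbb R^E$ and any number of auxiliary variables, with arbitrary real coefficients. We require only that the incidence vector of each inclusion-minimal group Steiner tree extends to a solution.

The *size* of $Q$ is its number of inequalities. We write $v(Q,c)$ for the infimum of $cx$ over the real solutions of $Q$, and $\mathrm{OPT}(c)$ for the cost of an optimal tree. The formulation has a *finite gap* if some number $g>0$ satisfies $\mathrm{OPT}(c)\le g\,v(Q,c)$ for all $c\ge0$.

We write $[P]$ for the indicator of a statement $P$. An event holds *with high probability* if its probability tends to one as $m\to\infty$, uniformly in all other data. We use the inequality of Hoeffding (1963): a sum of independent variables with ranges of lengths $l_i$ exceeds its mean by $\tau$ with probability at most $\exp(-2\tau^2/\sum l_i^2)$, and likewise for the lower tail. It also holds for sampling without replacement.

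Given $\zeta>0$ and a matrix $N$, the *leverage* of a row is the corresponding diagonal entry of $N(N^\top N+\zeta I)^{-1}N^\top$. Leverages are nonnegative and continuous in $N$. They vanish on zero rows and sum to at most the rank of $N$. The *projection of $N$* is the orthogonal projection $\Pi$ onto the span of the left singular vectors with singular value at least $\sqrt\zeta$. By the singular value decomposition, each diagonal entry of $\Pi$ is at most twice the leverage of its row, and

$$\|(I-\Pi)N\xi\|_2\le\sqrt\zeta\,\|\xi\|_2\quad\text{for all }\xi. \tag{1}$$

Recall that $\sum_j\Pi_{ij}^2=\Pi_{ii}$ and $|\Pi_{ij}|\le\sqrt{\Pi_{ii}\Pi_{jj}}$.

## 3. Existing Formulations

### 3.1 Multicut Formulation

A partition $\mathcal U$ of $V$ is a *group-partition* if each part is disjoint from some group. Its multicut $\delta(\mathcal U)$ is the set of edges between different parts. The formulation (mcut) of Ferreira and de Oliveira Filho (2006) consists of $x\ge0$ and

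$$x(\delta(\mathcal U))\ge1\quad\text{for every group-partition }\mathcal U. \tag{2}$$

We call the incidence vector of such a multicut a *multicut cost*. Our lower bounds use only these costs.

### 3.2 Flow Formulation

Replace each edge by two opposite arcs, and add a node $*$ with an arc to each node of $V_1$. The formulation (flow) of Myung (2011) has arc capacities $z$ with $\sum_{j\in V_1}z_{*j}=1$ and $x_{\{i,j\}}=z_{ij}+z_{ji}$. For each $k\ge2$ it has a flow $0\le f^k\le z$ that sends one unit out of $*$ and is conserved outside $V_k\cup\{*\}$. Its size is $O(m|E|)$.

Theorem 1 of Myung (2011) gives $v(\text{mcut},c)\le v(\text{flow},c)$ for all $c\ge0$. Hence $v(\text{flow},c)\ge1$ for every multicut cost.

The gap of (flow) is finite. Decomposing $f^k$ into paths gives $\sum_jz_{*j}\operatorname{dist}_c(j,V_k)\le cx$. Summing over $k$ shows that some $j\in V_1$ can be joined to all other groups at total cost at most $(m-1)cx$.

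### 3.3 Aggregated Flow Formulations

Suppose that $V_1=\{o\}$, and divide the other groups into at most $\lceil m/g\rceil$ bundles of at most $g$ groups, where $g$ is a positive integer. Keep $x$ and $z$, but use only one flow from $o$ per bundle, with capacities $gz$. Its net inflow is nonnegative at the nodes of the bundle, totals one on each group of the bundle, and is zero at all other nodes except $o$.

This formulation, $(\text{agg}_g)$, has size $O(\lceil m/g\rceil|E|)$. Each bundle flow decomposes into unit flows to its groups, each bounded by $gz$. Therefore

$$v(\text{agg}_g,c)\ge v(\text{flow},c)/g\quad\text{for all }c\ge0. \tag{3}$$

Without a root this construction fails, because the groups of a bundle may receive their flow in different components of the support.

## 4. New Instances and Their Slack Functions

From now on $m$ is sufficiently large, and $n=m^{20}$.

### 4.1 Two Networks

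The network $G_m$ has a set $A$ of $m$ *hubs*, a set $B$ of $n$ *ports*, and a leaf $(i,b)$ for each $i\in K$ and $b\in B$. Every hub is adjacent to every port, and $(i,b)$ is adjacent to $b$. The groups are $V_i=\{(i,b):b\in B\}$. Thus $|E|=2mn$. The rooted network $G_m^+$ has a further node $o$, adjacent to all hubs, and the further group $\{o\}$. This group plays the role of $V_1$ in Section 3.

A *star* is a tuple $T=(a;b_1,\dots,b_m)\in A\times B^m$. Its $i$th *arm* is the triple $(a,i,b_i)$, which stands for the path from $a$ through $b_i$ to $(i,b_i)$. A star is *proper* if its ports are distinct. A proper star, together with the edge $\{o,a\}$ in the rooted case, is a minimal group Steiner tree. In a function of $T$, the symbols $a$ and $b_i$ refer to the hub and ports of $T$.

For each network we fix a finite family of multicut costs. In both families a proper star costs $d_0(T)+\sum_id(a,i,b_i)$, with $d_0$ and $d$ as follows.

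*Unrooted case.* Choose labels $\kappa:A\to K$ and $\pi:B\to K$. Each leaf $(\pi(b),b)$ forms a part by itself, and every other leaf takes the label of its port. The nodes labeled $k$ form one part, which misses $V_k$. Then

$$d_0=0,\qquad d(a,i,b)=[\pi(b)\ne\kappa(a)]+[\pi(b)=i]. \tag{4}$$

A port with all its leaves costs one, so $\mathrm{OPT}(c)=1$.

*Rooted case.* Choose $k\in K$ and labels $\kappa:A\to\{\pm1\}$ and $\pi:B\to\{\pm1\}$. One part consists of $o$, the hubs and ports labeled $+1$, and the leaves of these ports outside $V_k$. The other part is its complement. Then

$$d_0(T)=[\kappa(a)=-1]+[\pi(b_k)=1],\qquad d(a,i,b)=[\pi(b)\ne\kappa(a)]. \tag{5}$$

Let $Q$ be a formulation of size $r$ with $v(Q,c)>0$ throughout the relevant family. Fix a solution of $Q$ for each proper star $T$, and let $\beta_t(T)\ge0$ be its slack in inequality $t$. Put $\beta_0(T)=1$, and let all $\beta_t$ vanish on improper stars. By LP duality, each cost $c$ in the family has multipliers $\alpha_1,\dots,\alpha_r\ge0$ and $\alpha_0=v(Q,c)$ such that

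$$d_0(T)+\sum_id(a,i,b_i)=\sum_{t=0}^r\alpha_t\beta_t(T)\quad\text{for all proper }T. \tag{6}$$

We fix these multipliers now. They depend on the labels, whereas the functions $\beta_t$ do not.

We will contradict (6), for small $r$, by averaging it against a signed function of $T$. The construction uses a parameter $\zeta\in(0,1)$, which is taken small at the end. The constants in $O(\sqrt\zeta)$ may depend on $m$, $Q$ and the finitely many fixed multipliers, but not on $\zeta$.

### 4.2 Balanced Weights

**Lemma 1 :** Let $L_1,\dots,L_N:[0,1]^N\to\mathbb R$ be continuous, with $L_j(w)=0$ whenever $w_j=0$, and let $\theta_1,\dots,\theta_N>0$. There is a point $w$ with $L_j(w)\le\theta_j$ for every $j$, and with equality whenever $w_j<1$.

**Proof :** By Brouwer's theorem, the map with coordinates $\min\{1,\max\{0,w_j+\theta_j-L_j(w)\}\}$ has a fixed point. There $w_j=0$ is impossible, $0<w_j<1$ forces $L_j=\theta_j$, and $w_j=1$ forces $L_j\le\theta_j$. □

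We call $L_j$ the *load* of $w_j$ and $\theta_j$ its *cap*.

Partition the arms into *sites*. In the unrooted case a site consists of all arms at one port $b$. In the rooted case it consists of all arms on one edge $\{a,b\}$. Let $s_i$ denote the site of the $i$th arm of $T$. The *basic functions* of a site are the $2m$ indicators of a given hub or a given group in the unrooted case, and the constant one in the rooted case. On each site, $d$ is a linear combination of the basic functions. There are at most $2mn$ basic functions in total.

We introduce variables in $[0,1]$: a weight $w(a,i,b)$ for each arm, $w(a)$ for each hub, $w(T)$ for each star, and $y_t(s)$ for each $t\in\{0,\dots,r\}$ and each site $s$. They determine the following objects.

*A measure on stars.* Let $\bar w_{ai}=\frac1n\sum_bw(a,i,b)$, and call the pair $(a,i)$ *live* if $\bar w_{ai}\ge1/2$. Define a distribution on $B$ by

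$$\nu_{ai}(b)=\frac{w(a,i,b)+\max\{0,\frac12-\bar w_{ai}\}}{n\max\{\bar w_{ai},\frac12\}}\le\frac3n .$$

We can write

$$w(a,i,b)=n\,\nu_{ai}(b)\,\varrho(a,i,b), \tag{7}$$

where $0\le\varrho\le1$, and $\varrho(a,i,b)=\bar w_{ai}\ge1/2$ for live pairs. Let $\mu$ be the distribution that draws $a$ uniformly and then draws each $b_i$ independently from $\nu_{ai}$. Put $\omega(T)=w(a)w(T)[T\text{ is proper}]$ and

$$\langle f\rangle=\sum_T\mu(T)\omega(T)f(T).$$

*A splitting of the slacks.* Put

$$h_t(T)=\beta_t(T)\prod_iy_t(s_i),\qquad h_{t,i}(T)=\beta_t(T)\,(1-y_t(s_i))\prod_{j<i}y_t(s_j).$$

These functions are nonnegative, and $\beta_t=h_t+\sum_ih_{t,i}$. Define a measure of total mass less than one by

$$p_t(T)=\frac{\mu(T)\omega(T)h_t(T)}{\langle h_t\rangle+\zeta}.$$

Write $p_t(s)$ and $p_t(b)$ for the mass of the stars that use site $s$ and port $b$, respectively. A port is *heavy* for $t$ if $p_t(b)>m^{-4}$. Let $\ell_t(T)$ be the number of ports of $T$ that are heavy for $t$.

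*Site matrices.* The matrix $N_s$ has one row for each arm $(a,i,b)$ of the site $s$. It has one column for each $t$, with entries

$$w(a,i,b)\;\mathbb E[\,\omega(T)h_{t,i}(T)\mid a,\ b_i=b\,].$$

Here the other ports are drawn independently from the distributions $\nu_{aj}$. The matrix also has one column for each basic function, with the value of that function at $(a,i,b)$ in place of $h_{t,i}(T)$. Let $\Pi_s$ be the projection of $N_s$.

*Line matrices.* A *line* in direction $j$ is a set $L=\{T_b:b\in B\}$ of stars that agree except in their $j$th port, which is $b$. The matrix $N_L$ has entries $\nu_{aj}(b)\omega(T_b)f(T_b)$. Its rows are indexed by $b$, and its columns by the functions $f=1$ and $f=\sum_{i\ne j}h_{t,i}$ for $0\le t\le r$. Let $\Pi_L$ be its projection.

**Lemma 2 :** Suppose that $1\le J\le m$, $64/m\le\theta\le1$ and

$$r+1\le\frac{\theta m^2n}{64J}. \tag{8}$$

Put $\lambda=m^{-14}$. For every $\zeta$, the variables can be chosen independently of the labels so that the following hold.

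(a) Every diagonal entry of every $\Pi_s$ is at most $2\theta$, and every diagonal entry of every $\Pi_L$ is at most $2\lambda$.

(b) For every $t$, we have $p_t(s)\le1/J$ for all sites $s$, and

$$\sum_Tp_t(T)\binom{\ell_t(T)}2\le\frac5{m^2},\qquad\sum_{b\text{ heavy}}p_t(b)\le2.$$

(c) Every hub belongs to at least $3m/4$ live pairs.

(d) $\langle h_0\rangle\ge1/4$.

**Proof :** Let $\operatorname{lev}(a,i,b)$ be the leverage of an arm in its site matrix. Let $\operatorname{lev}_j(T)$ be the leverage of $T$ in its line in direction $j$. Apply Lemma 1 with the following loads and caps.

| Variable | Load | Cap |
|---|---|---|
| $y_t(s)$ | $p_t(s)$ | $1/J$ |
| $w(T)$ | $\sum_j\operatorname{lev}_j(T)+n^{-2}\sum_t\omega(T)h_t(T)/(\langle h_t\rangle+\zeta)$ | $\lambda$ |
| $w(a,i,b)$ | $\operatorname{lev}(a,i,b)$ | $\theta$ |
| $w(a)$ | $\sum_{i,b}\operatorname{lev}(a,i,b)$ | $\theta mn/8$ |

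Each load is continuous and vanishes with its own variable. Call a variable *lowered* if it is less than one, in which case its load equals its cap. Statement (a) and the first part of (b) follow from the caps.

The cap for $w(T)$ gives $p_t(T)\le n^2\lambda\mu(T)$. Two given ports occur together with $\mu$-probability at most $9m^2/n^2$, and hence with $p_t$-mass at most $9m^{-12}$. Since $\sum_bp_t(b)\le m$, there are at most $m^5$ heavy ports. Summing over their pairs proves the second part of (b). The third part follows from $\ell\le1+\binom\ell2$.

If $y_t(s)$ is lowered, then $p_t(s)=1/J$, so the port of $s$ is heavy. The masses of the sites at a port $b$ sum to $p_t(b)$. Thus at most $2J$ variables $y_t(s)$ are lowered for each $t$. Let $r_s$ be the number of $t$ for which $y_t(s)$ is lowered, so that $\sum_sr_s\le2J(r+1)$. The function $h_{t,i}$ vanishes unless $y_t(s_i)$ is lowered. Therefore

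$$\sum_s\operatorname{rank}N_s\le2J(r+1)+2mn\le\theta m^2n/16.$$

It follows that at most $m/2$ hub weights are lowered. By the cap for $w(a)$, at most $mn/8$ arm weights are lowered at any hub. A pair that is not live has more than $n/2$ lowered arms, which proves (c).

The line through $T$ in direction $j$ has a matrix of rank at most $1+\sum_{i\ne j}r_{s_i}$. Each event $s_i=s$ has $\mu$-probability at most $3/n$, and $\sum_sr_s\le m^2n$. So the mean of this rank is at most $3m^3$, and the mean of $\operatorname{lev}_j(T)$ is at most $9m^3/n$. The mean load of $w(T)$ is thus at most $9m^4/n+(r+1)/n^2\le10m^{-16}$. Hence $w(T)$ is lowered with $\mu$-probability at most $10/m^2$.

Finally, $\omega h_0=1$ on every proper star for which none of $w(a)$, $w(T)$ and the $y_0(s_i)$ is lowered. These stars have probability at least $\frac12-10/m^2-3m^2/n-6Jm/n\ge\frac14$. This proves (d). □

### 4.3 Test Functions

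Fix weights as in Lemma 2. For a cost in our family, put

$$\Gamma=\sum_t\alpha_th_t,\qquad P_i=\sum_t\alpha_th_{t,i}-d(a,i,b_i),\qquad C_i=[d(a,i,b_i)=0].$$

Then $\Gamma\ge0$, and $P_i\ge0$ wherever $C_i=1$. Equation (6) becomes

$$\Gamma+\sum_iP_i=d_0\quad\text{on proper stars.} \tag{9}$$

Let $S$ be a set of $q$ labels, with $2\le q\le m^{1/4}$. In the unrooted case $S\subseteq K$, and in the rooted case $S=\{\pm1\}$. Fix $\kappa:A\to S$, and also $k$ in the rooted case. For each site $s$ choose a vector $\hat u_s\in\ker\Pi_s$ with entries in $[-2,2]$, and choose a function $\psi$ on stars. Define

$$u_i(T)=\varrho(a,i,b_i)\,\hat u_{s_i}(a,i,b_i),\qquad\varphi_i=\psi-u_i,\qquad\chi_i=qC_i-1,$$

$$F=\psi+\sum_j\varphi_j\chi_j,\qquad F_i=\psi+\varphi_i\chi_i=u_i+q\varphi_iC_i. \tag{10}$$

We will average (9) against $F$. For random port labels, the terms $\varphi_j\chi_j$ have mean zero. The next lemma shows that only the term $j=i$ matters against $P_i$, and that the contribution of the $u_i$ cancels at each site.

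**Lemma 3 :** Suppose that $|\varphi_j|\le2$ for all $j$. In the unrooted case, suppose also that $\varphi_{\kappa(a)}(T)=0$ for all $T$. After all the above choices, draw the labels $\pi(b)$ independently and uniformly from $S$. Then every site $s$ satisfies

$$\sum_i\langle[s_i=s]\,u_iP_i\rangle=O(\sqrt\zeta), \tag{11}$$

and with high probability

$$\Big\langle F\sum_iP_i\Big\rangle\ge\sum_i\big\langle(F_i-m^{-2}C_i)P_i\big\rangle-\frac{\langle\Gamma+d_0\rangle}m-O(\sqrt\zeta). \tag{12}$$

**Proof :** By (7), the left side of (11) equals $\hat u_s^\top N_s\xi/(mn)$. Here $\xi$ lists the $\alpha_t$ and the coefficients of $-d$ in the basic functions. Since $\Pi_s\hat u_s=0$, (11) follows from (1).

Put $Z_j=\sum_{i\ne j}P_i$. Then

$$F\sum_iP_i=\sum_iF_iP_i+\sum_j\varphi_j\chi_jZ_j. \tag{13}$$

Consider a line $L$ in direction $j$ on which $\varphi_j$ is not identically zero. On this line $C_j(T_b)=[\pi(b)=\kappa(a)]$, so the numbers $\chi_j(T_b)$ are independent with mean zero. Let $\Delta$ be the diagonal matrix of these numbers, and let $\eta_b=\varphi_j(T_b)\chi_j(T_b)$.

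By Lemma 2(a), each coordinate of $\Pi_L\eta$ is a sum of independent terms whose squared ranges total at most $8q^2\lambda$. For an entry of $\Pi_L\Delta\Pi_L$, the total is at most $8q^2\lambda^3$. By Hoeffding's inequality, each of the bounds

$$|(\Pi_L\eta)_b|\le m^{-6},\qquad|(\Pi_L\Delta\Pi_L)_{bb'}|\le\frac1{2n}$$

fails with probability at most $2\exp(-m^2/(16q^2))$. There are $\exp(O(m\log m))$ choices of $L$, $b$ and $b'$. So with high probability all these bounds hold, and each $\Pi_L\Delta\Pi_L$ has operator norm at most $1/2$.

Let $X$ be any vector in the range of $\Pi_L$, and let $X_C$ be its restriction to the coordinates with $C_j=1$. Then

$$\|X\|_2^2=q\|X_C\|_2^2-X^\top\Delta X\le q\|X\|_\infty\|X_C\|_1+\tfrac12\|X\|_2^2.$$

Since $\|X\|_\infty\le\sqrt{2\lambda}\,\|X\|_2$, we get $\|X\|_2\le2q\sqrt{2\lambda}\,\|X_C\|_1$. Therefore

$$|\eta^\top X|\le m^{-6}\sqrt n\,\|X\|_2\le3qm^{-3}\|X_C\|_1\le m^{-2}\|X_C\|_1.$$

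This holds for all such $X$ simultaneously, so $X$ may depend on $\pi$.

The sum $\sum_{i\ne j}d(a,i,b_i)$ is constant on $L$. Hence the vector with coordinates $\nu_{aj}(b)\omega(T_b)Z_j(T_b)$ has the form $N_L\xi$, with $\xi$ bounded independently of $\zeta$. By (1), it is within $O(\sqrt\zeta)$ of the range of $\Pi_L$. Averaging over the lines in direction $j$ gives

$$|\langle\varphi_j\chi_jZ_j\rangle|\le m^{-2}\langle C_j|Z_j|\rangle+O(\sqrt\zeta).$$

On proper stars with $C_j=1$, (9) gives $|Z_j|\le P_j+\Gamma+d_0$. Substituting into (13) proves (12). □

## 5. A Comparison of Sizes and LP Bounds

In the following statements $\varepsilon_0>0$ is a sufficiently small absolute constant.

**Theorem 4 :** Let $m$ be sufficiently large, and let $Q$ be a formulation for $G_m$ of size at most $\varepsilon_0m|E|/\log^3m$. Then some multicut cost $c$ satisfies

$$v(Q,c)\le0,\qquad v(\text{mcut},c)=v(\text{flow},c)=\mathrm{OPT}(c)=1.$$

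In particular, $Q$ does not have a finite gap.

**Proof :** The equalities hold for all costs in the family (4). Suppose that $v(Q,c)>0$ for all of them. Put

$$q=\lceil9\ln m\rceil,\qquad\theta=\frac1{10^6\ln m},\qquad J=10^4q\ln m.$$

Then (8) holds, and we take weights from Lemma 2. We derive a contradiction from three claims.

(i) *We can choose $S$, $\kappa$ and the vectors $\hat u_s$ so that $0.49\le u_{\kappa(a)}\le1.01$, and $|u_i|\le0.02$ for $i\ne\kappa(a)$.*

Let $S$ be a random $q$-subset of $K$. By Lemma 2(c), a given hub forms a live pair with fewer than $q/2$ members of $S$ with probability at most $e^{-q/8}<1/m$. Fix $S$ so that this happens for no hub.

Independently for each hub $a$, draw $\kappa(a)$ uniformly from the $i\in S$ for which $(a,i)$ is live. Define $\sigma\in\mathbb R^{A\times K}$ by

$$\sigma(a,i)=[\kappa(a)=i]-\Pr(\kappa(a)=i).$$

Identify the arms of each site with $A\times K$. A coordinate of $\Pi_s\sigma$ is a sum of $m$ independent terms of mean zero, one for each hub. Their squared ranges total at most four times a diagonal entry of $\Pi_s$, and hence at most $8\theta$. The coordinate therefore exceeds $0.01$ in absolute value with probability at most $2m^{-25}$. There are $m^{22}$ coordinates in all, so we can fix $\kappa$ with $\|\Pi_s\sigma\|_\infty\le0.01$ for every $s$.

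Put $\hat u_s=(I-\Pi_s)\sigma$. Since $\Pr(\kappa(a)=i)\le2/q\le0.01$, its entry at $(a,\kappa(a))$ lies in $[0.98,1.01]$, and its other entries have absolute value at most $0.02$. The pair $(a,\kappa(a))$ is live, so the claim follows from the bounds on $\varrho$.

Now set $\psi=u_{\kappa(a)}$. Then $\varphi_{\kappa(a)}=0$, and $0.4\le\varphi_j\le2$ for the other $j$. Draw $\pi$ as in Lemma 3.

(ii) *With high probability, $\langle Fh_t\rangle\ge\langle h_t\rangle/5-\zeta$ for every $t$.*

Fix $t$ and put

$$Y_b=q\sum_Tp_t(T)\sum_j[b_j=b]\,\varphi_jC_j.$$

The variable $Y_b$ depends only on $\pi(b)$, and $\sum_Tp_t(T)(F-\psi)=\sum_b(Y_b-\mathbb EY_b)$. We have $0\le Y_b\le2qp_t(b)$ and $\mathbb EY_b\le2p_t(b)$. Sites correspond to ports here, so Lemma 2(b) gives

$$\sum_b\mathbb EY_b^2\le4q\sum_bp_t(b)^2\le4q\Big(\frac2J+\frac1{m^3}\Big)\le\frac{12q}J.$$

A sum of independent nonnegative variables $Y_b$ falls below its mean by $\tau$ with probability at most $\exp(-\tau^2/(2\sum\mathbb EY_b^2))$. This follows from the exponential moment bound and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. For $\tau=1/4$ the probability is at most $\exp(-J/(384q))\le m^{-26}$.

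Since $r+1\le m^{22}$, with high probability every $t$ satisfies

$$\langle Fh_t\rangle\ge0.49\langle h_t\rangle-\tfrac14(\langle h_t\rangle+\zeta),$$

which proves the claim.

(iii) *With high probability, $\langle F\sum_iP_i\rangle\ge-\langle\Gamma\rangle/m-O(\sqrt\zeta)$.*

By (10),

$$(F_i-m^{-2}C_i)P_i=u_iP_i+(q\varphi_i-m^{-2})C_iP_i.$$

If $C_i=1$, then $i\ne\kappa(a)$ and $P_i\ge0$, so the last term is nonnegative. Summing (11) over all sites gives $\sum_i\langle u_iP_i\rangle=O(\sqrt\zeta)$. The claim follows from (12), since $d_0=0$.

Fix $\pi$ satisfying (ii) and (iii). By (9) and Lemma 2(d),

$$0=\langle F\Gamma\rangle+\Big\langle F\sum_iP_i\Big\rangle\ge\Big(\frac15-\frac1m\Big)\langle\Gamma\rangle-O(\sqrt\zeta)\ge\frac{\alpha_0}{40}-O(\sqrt\zeta).$$

The labels may depend on $\zeta$, but $\alpha_0$ has a positive minimum over the finite family of costs. A sufficiently small $\zeta$ gives a contradiction. □

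The proof uses only proper stars, each of which contains a hub. The size bound for a finite gap therefore remains true if $A$ is made an additional group. Thus it does not help to know that the root is one of $m$ given nodes. When the root itself is known, we have the following result.

**Theorem 5 :** Let $m$ be sufficiently large and $1\le g\le\varepsilon_0m$. Let $Q$ be a formulation for $G_m^+$ of size at most $\varepsilon_0m|E|/(g\log^2m)$. Then some multicut cost $c$ with two parts satisfies

$$v(Q,c)<1/g,\qquad\mathrm{OPT}(c)\ge v(\text{flow},c)\ge1.$$

**Proof :** Suppose that $v(Q,c)\ge1/g$ throughout the family (5). Put

$$\gamma=\frac1{200g},\qquad\theta=\frac\gamma{20},\qquad J=1000\ln^2n.$$

For small $\varepsilon_0$ we have $\gamma\ge1280/m$, and (8) holds. Take weights from Lemma 2. By parts (c) and (d) of that lemma, we can fix $k\in K$ with

$$\langle[(a,k)\text{ is live}]\,h_0\rangle\ge3/16. \tag{14}$$

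Draw all labels $\kappa(a)$ and $\pi(b)$ independently and uniformly from $\{\pm1\}$. Thus $q=2$ and $\chi_j=\kappa(a)\pi(b_j)$. Identify the arms of each site with $K$, and let $\mathbf 1_k$ be the $k$th unit vector. Put $\hat u_s=(I-\Pi_s)\mathbf 1_k$ if the hub of $s$ is labeled $+1$, and $\hat u_s=0$ otherwise.

By Lemma 2(a), $0\le u_k\le1$ and $|u_j|\le\gamma/10$ for $j\ne k$. Moreover, $u_k\ge0.49$ if $(a,k)$ is live and $\kappa(a)=1$. Set $\psi=\gamma+u_k/2$. Then $|\varphi_j|\le1$, and

$$F_j=u_j\ge-0.1\gamma\ \text{ if }C_j=0,\qquad F_j=2\gamma+u_k-u_j\ge1.9\gamma\ \text{ if }C_j=1. \tag{15}$$

In both cases $F_j\ge0.9\gamma+\gamma\chi_j$. Again we prove three claims.

(i) *With high probability, $\langle Fh_t\rangle\ge\gamma\langle h_t\rangle/2-\zeta$ for every $t$.*

Fix $t$. Write $F=F'+F''$, where $F''$ collects the terms $\varphi_j\chi_j$ whose port $b_j$ is not heavy. Given $\kappa$, the sum $\sum_Tp_t(T)F''(T)$ is a linear form in the signs $\pi(b)$ of the ports that are not heavy. Its coefficients are at most $p_t(b)$ in absolute value, so their squares total at most $m^{-3}$. The sum is thus at least $-1/m$, except with probability $e^{-m/2}$.

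If a proper star has no heavy port, then $F'=\psi\ge\gamma$. If its only heavy port is $b_j$, then $F'=F_j$. If it has $\ell\ge2$ heavy ports, then $F'\ge-\ell\ge0.9\gamma-3\binom\ell2$. Let $\tau_{ab}$ be the $p_t$-mass of the stars with hub $a$ whose only heavy port is $b$. By (15) and Lemma 2(b),

$$\sum_Tp_t(T)F'(T)\ge0.9\gamma\sum_Tp_t(T)+\gamma\sum_{a,b}\tau_{ab}\kappa(a)\pi(b)-\frac{15}{m^2}.$$

We have $\tau_{ab}\le1/J$ and $\sum\tau_{ab}\le1$, so $\sum\tau_{ab}^2\le1/J$. Except with probability $2n^{-3}$, every $b$ satisfies

$$\Big(\sum_a\tau_{ab}\kappa(a)\Big)^2\le8\ln n\sum_a\tau_{ab}^2.$$

Given such a $\kappa$, the sum $\sum_{a,b}\tau_{ab}\kappa(a)\pi(b)$ is less than $-1/4$ with probability at most $\exp(-J/(256\ln n))\le n^{-3}$.

A union bound over $t$ shows that, with high probability, every $t$ satisfies

$$\sum_Tp_t(T)F(T)\ge0.9\gamma\sum_Tp_t(T)-0.4\gamma.$$

Multiplying by $\langle h_t\rangle+\zeta$ proves the claim.

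(ii) *With high probability, $\langle Fh_0\rangle\ge1/60$ and $\langle Fd_0\rangle\le2\gamma$.*

Each hub contributes at most $1/m$ to (14). By Hoeffding's inequality, with high probability the hubs labeled $+1$ contribute at least $1/12$. Given such a $\kappa$,

$$\mathbb E_\pi\langle Fh_0\rangle=\langle\psi h_0\rangle\ge0.49/24>1/50.$$

Now fix a proper star. If $\kappa(a)=1$, then $d_0=(1+\chi_k)/2$ and $\mathbb E_\pi(Fd_0)=(\psi+\varphi_k)/2=\gamma$. If $\kappa(a)=-1$, then $d_0=(3-\chi_k)/2$ and $\psi=\varphi_k=\gamma$, so the mean is again $\gamma$. Hence $\mathbb E_\pi\langle Fd_0\rangle\le\gamma$.

One label $\pi(b)$ affects a set of stars of $\mu$-measure at most $3m/n$, and both $|Fh_0|$ and $|Fd_0|$ are at most $2(m+1)$. Changing this label therefore changes either average by $O(m^2/n)$. By the Efron–Stein inequality, both averages have variance $O(m^4/n)$ given $\kappa$. Since $\gamma\ge1/m$, Chebyshev's inequality proves the claim.

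(iii) *With high probability, $\langle F\sum_iP_i\rangle\ge-(\langle\Gamma\rangle+2)/m-O(\sqrt\zeta)$.*

Apply Lemma 3 conditionally on $\kappa$. In the rooted case $d$ is constant on each site. On a site with $d=1$ we have $F_i=u_i$, so its contribution to the sum on the right of (12) is $O(\sqrt\zeta)$ by (11). On a site with $d=0$ we have $P_i\ge0$ and $F_i\ge1.9\gamma\ge m^{-2}$, so its contribution is nonnegative. Since $d_0\le2$, the claim follows.

Fix labels satisfying all three claims. By (9),

$$2\gamma\ge\langle Fd_0\rangle\ge\sum_t\alpha_t\Big(\langle Fh_t\rangle-\frac{\langle h_t\rangle}m\Big)-\frac2m-O(\sqrt\zeta).$$

By (i) and $\gamma/2\ge1/m$, the terms with $t\ge1$ total at least $-O(\sqrt\zeta)$. By (ii) and $\alpha_0\ge200\gamma$, the term $t=0$ is at least $200\gamma(1/60-1/m)\ge3\gamma$. Thus $\gamma\le2/m+O(\sqrt\zeta)$, which contradicts $\gamma\ge1280/m$ for small $\zeta$. □

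For a network and a number $g\ge1$, consider the least size of a formulation $Q$ with $v(Q,c)\ge v(\text{flow},c)/g$ for all $c\ge0$, divided by $|E|$. Let $R(m,g)$ be the supremum of this ratio over all networks with $m$ groups, and let $R^+(m,g)$ be its supremum over rooted networks with $m$ groups. The formulations (flow) and $(\text{agg}_{\lfloor g\rfloor})$ give upper bounds, by (3). Theorem 4 and Theorem 5, the latter applied to $G_{m-1}^+$, give lower bounds.

**Corollary 6 :** For all sufficiently large $m$, and with absolute implied constants,

$$\Omega\Big(\frac m{\log^3m}\Big)\le R(m,g)\le O(m)\qquad\text{for every }g\ge1,$$

$$\Omega\Big(\frac m{g\log^2m}\Big)\le R^+(m,g)\le O\Big(\frac mg\Big)\qquad\text{for }1\le g\le\varepsilon_0(m-1).$$

## References

arXiv:2612.14834 (2026), A near-cubic lower bound on the extension complexity of the spanning tree polytope, preprint.

Braun, G., Fiorini, S., Pokutta, S., and Steurer, D. (2015), Approximation limits of linear programs (beyond hierarchies), *Mathematics of Operations Research*, **40**, 756-772.

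Chan, S. O., Lee, J. R., Raghavendra, P., and Steurer, D. (2016), Approximate constraint satisfaction requires large LP relaxations, *Journal of the ACM*, **63**, Article 34.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. (2015), Uniform sampling for matrix approximation, *Proceedings of ITCS 2015*, 181-190.

de Oliveira Oliveira, M. and Pudlák, P. (2019), Representations of monotone Boolean functions by linear programs, *ACM Transactions on Computation Theory*, **11**, Article 22.

Ferreira, C. E. and de Oliveira Filho, F. M. (2006), Some formulations for the group Steiner tree problem, *Discrete Applied Mathematics*, **154**, 1877-1884.

Forster, J. (2002), A linear lower bound on the unbounded error probabilistic communication complexity, *Journal of Computer and System Sciences*, **65**, 612-625.

Hajiaghayi, M. and Yun, C. (2026), Tight approximation bounds for group Steiner tree and directed Steiner tree, arXiv:2612.22610.

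Halperin, E., Kortsarz, G., Krauthgamer, R., Srinivasan, A., and Wang, N. (2007), Integrality ratio for group Steiner trees and directed Steiner trees, *SIAM Journal on Computing*, **36**, 1494-1511.

Hoeffding, W. (1963), Probability inequalities for sums of bounded random variables, *Journal of the American Statistical Association*, **58**, 13-30.

Hrubeš, P. (2020), On ε-sensitive monotone computations, *Computational Complexity*, **29**(2).

Kazemi, A., Le Bodic, P., Ernst, A. T., and Krishnamoorthy, M. (2021), New partial aggregations for multicommodity network flow problems: An application to the fixed-charge network design problem, *Computers and Operations Research*, **136**.

Kothari, P. K., Meka, R., and Raghavendra, P. (2017), Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs, *Proceedings of STOC 2017*, 590-603.

Myung, Y.-S. (2011), A comparison of group Steiner tree formulations, *Journal of the Korean Institute of Industrial Engineers*, **37**, 191-197.

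Part, F. (2026), Nonnegative rank bounds for the algebraic monotone calculus, arXiv:2611.01055.

Pokutta, S. (2026), (Approximate) symmetric extension complexity of the spanning tree polytope, arXiv:2606.17017.

Yannakakis, M. (1991), Expressing combinatorial optimization problems by linear programs, *Journal of Computer and System Sciences*, **43**, 441-466.
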